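# Closing the Cycles in Ensembles of Trees of Pairwise Extreme-Value Copulas

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ensemble of trees of pairwise copulas (ETPC) has exact margins because each spanning tree ignores the edges it omits. We ask whether those edges can take part without disturbing the margins, and show that, at the level of the exponent measure, they can. Take any finite connected graph and any bivariate extreme-value copulas whose spectral measures have positive continuous densities and no atoms. It suffices to give each omitted edge the factor $\partial_1\ell+\partial_2\ell-1$, where $\ell$ is its stable tail dependence function. This defines an extreme-value copula whose exponent density is, up to one constant, a product of local factors times a Laplacian determinant. Its tail dependence coefficients obey an exact analogue of Kirchhoff's formula, and neighbors are always at least as dependent as their input copula. Under two inequalities satisfied by the Hüsler–Reiss, Gumbel and Galambos families, effective resistances bound tail dependence from above and, when they are small enough, from below. With Hüsler–Reiss pairs of small variogram $\Gamma$ on a large square lattice, tail dependence stays above one half up to distance $e^{\Theta(1/\Gamma)}$, against $O(1/\Gamma)$ for every ETPC built from the same pairs.**

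***Index Terms*—Spatial extremes, pairwise copulas, ensemble of trees, cyclic graphs, Stein kernel, effective resistance, tail dependence.**

## I. Introduction

Floods and heat waves cover whole regions, and their footprints reach a site from many directions at once. A model on a grid should therefore let the many routes between two sites reinforce each other. For non-Gaussian dependence this is difficult, because multiplying pairwise densities around a cycle generally spoils the marginal distributions.

Yu, Uy and Dauwels [1], building on [2], [3], avoid the difficulty with the ETPC model. It averages Markov trees over all spanning trees of the grid, and the average is a determinant. The price is that any one event travels along a single tree. If all edges carry the same extreme-value copula, neighbors are at most as tail dependent as that copula (cf. [6]). The authors of [1] leave the construction of cyclic models from non-Gaussian pairwise copulas open.

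Later work offers two main alternatives. Arbitrary pairwise models can be combined on trees [5]–[7] or in mixtures of trees [4]. On general graphs, the survey [8] relies on the Hüsler–Reiss family, and Lalancette [9] shows that it is the only continuous multivariate Pareto model of pairwise-interaction exponential form. Products of bivariate distribution functions [10] also allow cycles, but they make non-adjacent sites independent.

In this paper, we ask a question suggested by the ETPC formula itself. In each term of that formula, an omitted edge contributes a constant. *Can it contribute a nonconstant factor, computed from its own copula alone, so that the margins stay exact on every graph?*

For exponent densities the answer is yes, provided that the pairwise copulas are regular in the sense of Section II. We call the resulting model the *closed ensemble*. It contains the tail of the ETPC model as a limit. We derive an exact formula for its tail dependence coefficients and an exact law for the effect of adding an edge between two sites on their dependence. Under additional inequalities on the pairs, we bound tail dependence by effective resistances. To our knowledge, no earlier construction has these properties for general pairwise laws on cyclic graphs.

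Several ingredients come from elsewhere. The new factor is the Stein kernel [11] of the pairwise law times its density. The mechanism behind the margins is related to the mean identity for conjugate priors [12] and to Stein kernels built from moment maps [13]. Sums over a tight spanning tree with slack remaining edges occur for branched polymers [14], [15]. For one special pairwise family, identified in Section III, our density is a hyperbolic sigma model [17], and equality of its margins is a known symmetry identity [18]. Combining such identities with resistance estimates goes back to Disertori, Spencer and Zirnbauer [16].

Section II collects preliminaries, and Section III constructs the model. Section IV analyzes its tail dependence, and Section V specializes to lattices. Section VI concludes. The longer proofs are in the appendices.

## II. Exponent Densities and Trees

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with $P$ nodes. Loops and parallel edges are allowed.

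### A. Exponent Densities

Let $g\ge0$ on $(0,\infty)^{\mathcal V}$ be homogeneous of degree $-(P+1)$, and let $\Phi\ge0$ be homogeneous of degree one. For any node $o$, substituting $y=tx$ with $x_o=1$ gives

$$\int_{\Phi>1}g\,dy=\int_{y_o=1}\Phi\,g\,dy_{-o}.\tag{1}$$

Put $Z_v=\int_{y_v>1}g\,dy$. We say that $g$ has *equal margins* if all $Z_v$ equal one number $Z\in(0,\infty)$. Then $g/Z$ is an exponent density [8]. Its restriction to $y_o=1$ is the probability density of a vector $Y$, whose expectation we denote by $E_o$. By (1),

$$E_o\Phi(Y)\text{ does not depend on }o,\qquad E_oY_v=1.\tag{2}$$

The function $\ell(w)=E_o\max_v w_vY_v$ defines the extreme-value copula $C(u)=\exp\{-\ell(-\log u)\}$, which can be combined with any generalized extreme-value margins. The upper tail dependence coefficient of sites $o$ and $v$ is $\lambda_{ov}=E_o\min(1,Y_v)$.

### B. Pairwise Copulas

We call the extreme-value copula $C_e$ on an edge $e=(i,j)$ *regular* if

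$$\ell_e(w_1,w_2)=E\max(w_1,w_2M_e),$$

where the *multiplier* $M_e$ has mean one and a positive continuous density $k_e$ on $(0,\infty)$. The Hüsler–Reiss, Gumbel and Galambos copulas are regular. The $t$-EV copula is not, because its spectral measure has atoms. Reversing the edge replaces $k_e(m)$ by $m^{-3}k_e(1/m)$.

Write $\lambda_e=E\min(1,M_e)$, and define

$$\varphi_e(m)=E[(M_e-1)1\{M_e>m\}].\tag{3}$$

Then $\varphi_e'(m)=-(m-1)k_e(m)$. So $\varphi_e$ is positive, tends to zero at $0$ and $\infty$, and has its maximum $1-\lambda_e$ at $m=1$.

Differentiating $\ell_e$ gives $\partial_1\ell_e+\partial_2\ell_e-1=\varphi_e(w_1/w_2)$. Integrating along the diagonal direction, we obtain

$$\ell_e(w_1,w_2)=\max(w_1,w_2)+\int_0^{\min(w_1,w_2)}\varphi_e\Big(\frac{w_1-t}{w_2-t}\Big)dt.\tag{4}$$

Thus a smaller $\varphi$ means a larger copula. These relations hold for any mean-one multiplier with a density. In particular, they apply to the pair $(o,v)$ of a multivariate model, with multiplier $Y_v$ under $E_o$. We then write $\varphi_{ov}$ and $C_{ov}$.

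Finally, set

$$r_e(y)=\frac{y_j^2}{y_i}k_e\Big(\frac{y_j}{y_i}\Big),\qquad s_e(y)=\varphi_e\Big(\frac{y_j}{y_i}\Big).\tag{5}$$

Neither depends on the orientation of $e$. Note that $r_e=-\partial_1\partial_2\ell_e$ at $w=(1/y_i,1/y_j)$.

### C. The Tail of the ETPC Model

A Markov tree $\mathcal T$ with regular pairwise copulas is attracted to the exponent density [5]–[7]

$$g_{\mathcal T}(y)=\prod_{v}y_v^{-2}\prod_{e\in\mathcal T}r_e(y).$$

Since $r_e/y_j^2$ is the density of $y_iM_e$, the corresponding vector $Y$ is easy to describe. Start from $Y_o=1$ and multiply by independent multipliers while moving away from $o$. We denote this expectation by $E_o^{\mathcal T}$.

The tail of the ETPC model is the mixture of the $g_{\mathcal T}$ with weights proportional to $\prod_{e\in\mathcal T}\beta_e$.

## III. The Closed Ensemble

We now give every omitted edge the factor $s_e$:

$$g_{\mathcal G}(y)=\prod_v y_v^{-2}\sum_{\mathcal T}\prod_{e\in\mathcal T}r_e\prod_{e\notin\mathcal T}s_e=\prod_v y_v^{-2}\prod_{e\in\mathcal E}s_e\cdot\det Q(r/s).\tag{6}$$

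The sum is over spanning trees, and $Q(r/s)$ is the reduced Laplacian with conductances $r_e/s_e$. The second equality is the matrix-tree theorem. The function $g_{\mathcal G}$ is homogeneous of degree $-(P+1)$, and

$$Z_o=\sum_{\mathcal T}E_o^{\mathcal T}\prod_{e\notin\mathcal T}s_e(Y)\in(0,\infty).\tag{7}$$

In words, we draw a uniform spanning tree, generate an event on it, and keep the event with probability $\prod_{e\notin\mathcal T}s_e$. Events that are discordant across an omitted edge are usually rejected. The reweighted trees need not have equal margins individually, but their sum does.

**Theorem 1 (Exact margins):** *For every finite connected graph and all regular pairwise copulas, $g_{\mathcal G}$ has equal margins. The same holds if each $s_e$ is replaced by $s_e+\alpha_e$ with constants $\alpha_e\ge0$.*

*Proof:* See Appendix A. ∎

We write $Z(\mathcal G)$ for the common value of (7), and call $g_{\mathcal G}/Z(\mathcal G)$ the closed ensemble. From Section IV on, all $\alpha_e$ are zero.

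On a tree, the closed ensemble is $g_{\mathcal T}$. With $\alpha_e=t/\beta_e$ and $t\to\infty$, the normalized density converges to the tail of the ETPC model with weights $\beta$.

For $\varphi_e(m)\propto\exp\{-J_e\cosh(\frac12\log m)\}$, the conductances are $J_e\sqrt{y_iy_j}/4$. This is the pinned sigma model of [17] with determinant exponent $a=1$.

The factor cannot be altered on one edge, except by adding a constant.

**Proposition 1:** *On a triangle, fix a regular copula on $e=(1,3)$. Replace $s_e$ in (6) by $f(y_3/y_1)$, where $f\ge0$ is bounded and continuous. If the margins are equal for all regular copulas on the other two edges, then $f-\varphi_e$ is constant.*

*Proof:* Only the path $1$–$2$–$3$ omits $e$. By (1) and Theorem 1,

$$Z_3-Z_1=E[(M-1)(f-\varphi_e)(M)],\qquad M=M_{12}M_{23}.$$

Fix $a<1<b$, and let $B$ have mean one and take the values $a$ and $b$. Choose $M_{12}=BL_1$ and $M_{23}=L_2$, with independent mean-one lognormal variables $L_1,L_2$. As their variances tend to zero, $M\to B$ in $L^1$. The limit of the equation $Z_3=Z_1$ is $(f-\varphi_e)(a)=(f-\varphi_e)(b)$. ∎

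Although the densities $k_e$ may have many modes, the model is log-concave in suitable coordinates.

**Proposition 2:** *Fix $o$. There is a strictly convex function $\Psi$ on $\{y>0:y_o=1\}$, a sum of edge terms, such that $\nabla\Psi$ is a bijection onto an open convex set and $\nabla\Psi(Y)$ has a log-concave density in the closed ensemble.*

*Proof:* See Appendix B. ∎

Simulation of $Y$ thus reduces to log-concave sampling followed by one convex minimization.

## IV. Theoretical Results on Tail Dependence

Let $\mathcal G/ov$ be the graph obtained by identifying $o$ and $v$ and keeping all edges. Kirchhoff's formula expresses the effective resistance between $o$ and $v$ as the ratio of the weighted tree counts of $\mathcal G/ov$ and $\mathcal G$. Tail dependence obeys the same formula.

**Theorem 2 (Kirchhoff formula):** *In the closed ensemble, for all $o\ne v$,*

$$1-\lambda_{ov}=\frac{Z(\mathcal G/ov)}{Z(\mathcal G)}.$$

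*Proof:* See Appendix A. ∎

A single node with loops has $Z=\prod_e(1-\lambda_e)$. Merging nodes one pair at a time therefore expresses $Z(\mathcal G)$ through $P-1$ tail dependence coefficients.

We next show that cycles strengthen the dependence between neighbors.

**Theorem 3 (Parallel law):** *Let $e=(o,v)$ be an edge with $o\neq v$. If $e$ is a bridge, then $C_{ov}=C_e$ in the closed ensemble. Otherwise, let $\tilde M,\tilde\varphi,\tilde C,\tilde\lambda$ describe the pair $(o,v)$ in the closed ensemble on $\mathcal G-e$, with $\tilde M$ independent of $M_e$. Then*

$$\varphi_{ov}(m)=\frac{2\,\varphi_e(m)\,\tilde\varphi(m)}{E|M_e-\tilde M|}.\tag{8}$$

*Consequently, $C_{ov}\ge\max(C_e,\tilde C)$ pointwise and $\lambda_{ov}>\max(\lambda_e,\tilde\lambda)$.*

*Proof:* See Appendix C. ∎

To treat distant sites, we attach two resistances to each edge. Suppose that $0<\underline\rho_e\le\overline\rho_e<\infty$ satisfy, for all $y$,

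$$\frac{2\underline\rho_e}{y_i+y_j}\le\frac{s_e(y)}{r_e(y)}\le\frac{\overline\rho_e}{2}\Big(\frac1{y_i}+\frac1{y_j}\Big).\tag{9}$$

Let $\underline{\mathcal R}_{ov}$ be the effective resistance in $\mathcal G$ for the edge resistances $\underline\rho_e$. Let $\overline{\mathcal R}^{\mathcal H}_{ov}$ be the effective resistance in a subgraph $\mathcal H$ for the edge resistances $\overline\rho_e$.

**Theorem 4 (Resistance bounds):** *Assume (9) on every edge, and let $o\ne v$. In the closed ensemble,*

$$9(1-\lambda_{ov})^2\ge\lambda_{ov}^3\,\underline{\mathcal R}_{ov}.\tag{10}$$

*Assume in addition that $\overline\rho_e<2$ on every edge. If a connected subgraph $\mathcal H$ contains $o$ and $v$, and $\mathcal R_*=\max_{x\in\mathcal H}\overline{\mathcal R}^{\mathcal H}_{xv}<1$, then*

$$4(1-\lambda_{ov})^2\le\frac{\overline{\mathcal R}^{\mathcal H}_{ov}}{1-\mathcal R_*}.\tag{11}$$

*Proof:* See Appendix D. ∎

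## V. Examples on Lattices

Table I lists constants for which (9) holds. They are verified in Appendix E.

**TABLE I: Admissible edge resistances**

| Copula | $\underline\rho$ | $\overline\rho$ |
|---|---|---|
| Hüsler–Reiss, $\log M\sim\mathcal N(-\Gamma/2,\Gamma)$ | $\Gamma$ | $\Gamma e^{\Gamma/8}$ |
| Gumbel, $\theta>1$ | $1/[\theta(\theta-1)]$ | $8/(\theta-1)$ |
| Galambos, $\theta>0$ | $1/[\theta(\theta+1)]$ | $2^{3+1/\theta}/\theta$ |

For Hüsler–Reiss pairs with small resistances, both bounds of Theorem 4 are of the same order. They place $1-\lambda_{ov}$ between about $\frac13$ and $\frac12$ times the square root of the corresponding effective resistance.

**Corollary 1:** *Let every edge of the grid $\{1,\dots,n\}^d$ carry the same regular copula, with multiplier $M$ and satisfying (9). Let $o$ and $v$ be at $\ell^\infty$-distance $D\ge1$. With a constant $K$ depending only on $d$:*

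1. *In the ETPC model with any weights $\beta$, we have $\lambda_{ov}\le(E\sqrt M)^D$, where $E\sqrt M<1$.*
2. *In the closed ensemble with $d=2$,*
$$K^{-1}\lambda_{ov}^3\,\underline\rho\log(1+D)\le(1-\lambda_{ov})^2\le K\overline\rho\log(1+D).$$
3. *In the closed ensemble with $d\ge3$, we have $(1-\lambda_{ov})^2\le K\overline\rho$.*

*Proof:* In any spanning tree, $Y_v$ is a product of at least $D$ independent multipliers. The value $E\sqrt M$ is the same in both orientations, and $\min(1,x)\le\sqrt x$. This proves 1).

For the rest, we use standard estimates for unit resistors [19, Ch. 2]. In a cube of side $D$, all effective resistances are $O(\log(1+D))$ if $d=2$ and $O(1)$ if $d\ge3$. In a planar grid, nodes at distance $D$ have effective resistance at least a constant times $\log(1+D)$.

Apply (10), and apply (11) to a subcube of side $D$ containing $o$ and $v$. If $\overline\rho\ge2$ or $\mathcal R_*>1/2$, the upper bounds hold trivially for large $K$. ∎

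Consider Hüsler–Reiss pairs in the plane. Part 2) shows that $1-\lambda_{ov}$ is within absolute constant factors of $\min\{1,\sqrt{\Gamma\log(1+D)}\}$. For small $\Gamma$ and a large enough grid, $\lambda_{ov}$ falls to $1/2$ at distance $e^{\Theta(1/\Gamma)}$. In every ETPC, it has done so by distance $(8\log2)/\Gamma$, since $E\sqrt M=e^{-\Gamma/8}$.

The dimension also matters. In the plane, tail dependence always tends to zero with distance. For $d\ge3$ and sufficiently strong pairs from any family in Table I, it stays bounded away from zero, uniformly in the distance and the grid size.

## VI. Conclusion

For regular extreme-value copulas, the edges omitted by a spanning tree can be given an explicit factor that preserves both the margins and the determinant. The resulting model behaves like an electrical network: parallel routes strengthen dependence, and a Kirchhoff formula gives the tail dependence coefficients.

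The construction has limits. What is explicit is the exponent density, which is the object needed for threshold exceedances, and not the density of the max-stable copula. Its constant $Z(\mathcal G)$ is an integral, and we have not studied estimation. As in the ETPC model, the determinant couples distant sites, so we claim no Markov property on $\mathcal G$. Extending the construction to spectral measures with atoms, such as that of the $t$-EV copula, remains open.

## Appendix A: Proof of Theorems 1 and 2

Fix $o\ne v$. Let $\mathcal F$ range over the spanning forests with exactly two trees, one containing $o$ and the other containing $v$.

Define $Y^{\mathcal F,m}$ by setting $Y_o=1$ and $Y_v=m$, and then multiplying by independent multipliers while moving away from these two roots. Put

$$N(m)=\sum_{\mathcal F}E\prod_{e\notin\mathcal F}s_e(Y^{\mathcal F,m}).$$

Let $\int_m$ denote integration over the coordinates other than $o$ and $v$, at $y_o=1$ and $y_v=m$. Let $\pi(y)=\prod_{x\ne o,v}y_x^{-2}$. As in Section II-C,

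$$N(m)=\int_m\pi\sum_{\mathcal F}\prod_{e\in\mathcal F}r_e\prod_{e\notin\mathcal F}s_e.\tag{12}$$

Also put $q(m)=\int_m g_{\mathcal G}$. By (1), $\int_0^\infty q(m)\,dm=Z_o$ and $\int_0^\infty mq(m)\,dm=Z_v$. Both are finite by (7).

Use the same multipliers for all $m$. Changing $m$ then rescales the tree containing $v$. It affects $s_e$ only for *crossing* edges $e=(i,j)$, with $i$ in the tree of $o$ and $j$ in the tree of $v$. For such an edge and $x=y_j/y_i$, (3) and (5) give

$$m\frac{\partial s_e}{\partial m}=-x(x-1)k_e(x)=-r_e\Big(\frac1{y_i}-\frac1{y_j}\Big).\tag{13}$$

All factors $s_e$ are at most one, and each $\varphi_e$ has total variation at most two. Fubini's theorem therefore gives, for $0<a<b$,

$$N(b)-N(a)=-\int_a^b\frac{dm}{m}\int_m\pi\sum_{\mathcal F}\sum_{e=(i,j)\text{ crossing}}\Big(\frac1{y_i}-\frac1{y_j}\Big)\prod_{f\in\mathcal F+e}r_f\prod_{f\notin\mathcal F+e}s_f.$$

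The pairs $(\mathcal F,e)$ correspond bijectively to spanning trees $\mathcal T=\mathcal F+e$ with a marked edge on the path from $o$ to $v$. The marked edge is oriented along that path. For fixed $\mathcal T$, the differences $1/y_i-1/y_j$ telescope to $1-1/m$, which does not depend on $\mathcal T$. The remaining sum over trees, multiplied by $\pi$, equals $m^2g_{\mathcal G}$. Hence

$$N(b)-N(a)=-\int_a^b(m-1)q(m)\,dm.\tag{14}$$

Every $\mathcal F$ has a crossing edge, because $\mathcal G$ is connected. By dominated convergence, $N(m)\to0$ as $m\to0$ or $m\to\infty$. So (14) yields $Z_v=Z_o$.

With the constants $\alpha_e$, expanding the products turns (6) into $\sum_S\big(\prod_{e\in S}\alpha_e\big)g_{\mathcal G-S}$. The sum is over edge sets $S$ whose deletion leaves the graph connected. Each $g_{\mathcal G-S}$ has equal margins, which proves Theorem 1.

Under $E_o$, the variable $Y_v$ has density $q/Z(\mathcal G)$. Letting $b\to\infty$ in (14) gives

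$$\varphi_{ov}(m)=N(m)/Z(\mathcal G).\tag{15}$$

The forests $\mathcal F$ are exactly the spanning trees of $\mathcal G/ov$. Thus $N(1)=Z(\mathcal G/ov)$ by (7). Since $\varphi_{ov}(1)=1-\lambda_{ov}$, Theorem 2 follows. ∎

## Appendix B: Proof of Proposition 2

Loops only multiply $g_{\mathcal G}$ by a constant, so we discard them. Define $\psi_e$ by $\psi_e''=k_e/\varphi_e$ and $\psi_e(1)=\psi_e'(1)=0$. With $y_o=1$, set

$$\Psi(y)=\sum_{e=(i,j)}y_i\,\psi_e(y_j/y_i)\ge0.$$

Its second derivative in a direction $z$ with $z_o=0$ is $\sum_e(r_e/s_e)(z_j/y_j-z_i/y_i)^2$. The Hessian is therefore positive definite, with determinant $\prod_vy_v^{-2}\det Q(r/s)$.

The function $\psi_e(m)+(1-m)\psi_e'(m)$ vanishes at $1$ and has derivative $\varphi_e'/\varphi_e$. Consequently,

$$\Psi(y)+\nabla\Psi(y)\cdot(\mathbf 1-y)=\sum_e\log\frac{s_e(y)}{1-\lambda_e}.\tag{16}$$

All terms on the right are nonpositive. At a boundary point of the orthant, some edge joins a positive coordinate to a zero one, and its term tends to $-\infty$. Since $\Psi\ge0$, it follows that $|\nabla\Psi|\to\infty$ there.

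A strictly convex differentiable function with this boundary behavior has a gradient that maps its open convex domain bijectively onto the interior of the domain of its conjugate $\Psi^*$ [20, Thm. 26.5]. With $\xi=\nabla\Psi(y)$, the left side of (16) is $\xi\cdot\mathbf 1-\Psi^*(\xi)$. By (6) and a change of variables, $\nabla\Psi(Y)$ has density proportional to $\exp\{\xi\cdot\mathbf 1-\Psi^*(\xi)\}$, which is log-concave. ∎

## Appendix C: Proof of Theorem 3

No forest $\mathcal F$ of Appendix A contains $e$. Write $\tilde N$ and $\tilde q$ for the quantities on $\mathcal G-e$. Separating the spanning trees that contain $e$ from the others gives

$$N=\varphi_e\tilde N,\qquad q=k_e\tilde N+\varphi_e\tilde q.$$

If $e$ is a bridge, then $\tilde q=0$, and $\tilde N$ is constant because no other edge crosses. Hence $q$ is proportional to $k_e$, and $C_{ov}=C_e$.

Otherwise, $\tilde N=Z(\mathcal G-e)\tilde\varphi$ by (15). Integrating $q$ and using (3),

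$$\frac{Z(\mathcal G)}{Z(\mathcal G-e)}=E\tilde\varphi(M_e)+E\varphi_e(\tilde M)=E\max(M_e,\tilde M)-1=\tfrac12E|M_e-\tilde M|.$$

Together with (15), this proves (8).

Both multipliers have mean one and positive densities. Conditioning on either and applying Jensen's inequality, which is strict here, gives

$$\tfrac12E|M_e-\tilde M|>\max\{\varphi_e(1),\tilde\varphi(1)\}.$$

Both functions peak at $1$, so $\varphi_{ov}<\min(\varphi_e,\tilde\varphi)$ everywhere. The copula inequality follows from (4), and the inequality for $\lambda_{ov}$ follows by taking $m=1$. ∎

## Appendix D: Proof of Theorem 4

Let $R_{ov}(y)$ be the effective resistance for the edge resistances $s_e(y)/r_e(y)$. By the classical Kirchhoff formula [19, Ch. 4],

$$\sum_{\mathcal F}\prod_{e\in\mathcal F}\frac{r_e}{s_e}=R_{ov}(y)\det Q(r/s).$$

Inserting this into (12) and using (15) gives, for measurable $h\ge0$,

$$\int_0^\infty h(m)\varphi_{ov}(m)\,dm=E_o\big[h(Y_v)Y_v^2R_{ov}(Y)\big].\tag{17}$$

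Write $\lambda=\lambda_{ov}$ and $\epsilon=1-\lambda$. Then $\varphi_{ov}\le\epsilon$ and $E_o|Y_v-1|=2\epsilon$.

*Proof of (10).* Let $\eta$ be the harmonic potential for the resistances $\underline\rho_e$, with $\eta_o=0$ and $\eta_v=1$. Dirichlet's principle, (9) and (2) give

$$E_o\frac1{R_{ov}(Y)}\le\sum_{e=(i,j)}\frac{(\eta_i-\eta_j)^2}{\underline\rho_e}\,E_o\frac{Y_i+Y_j}{2}=\frac1{\underline{\mathcal R}_{ov}}.$$

Take $a=\lambda/(6\epsilon)$ and $H(m)=(\min(1,m)-a|m-1|)_+$. Then

$$E_oH(Y_v)\ge\lambda-2a\epsilon=2\lambda/3,\qquad H(m)/m\le(1-a|m-1|)_+.$$

By (17) with $h=H^2/m^2$,

$$E_o[H(Y_v)^2R_{ov}(Y)]\le\epsilon\cdot\frac2{3a}=\frac{4\epsilon^2}{\lambda}.$$

The Cauchy–Schwarz inequality now yields $4\lambda^2/9\le4\epsilon^2/(\lambda\underline{\mathcal R}_{ov})$, which is (10).

*Proof of (11).* Put $W(x)=E_xY_v^2$. We first show that $W(x)$ is finite.

For either orientation of an edge, (9) implies $\varphi_e(m)\le\frac12\overline\rho_e\,m(m+1)k_e(m)$. Let $A=E[M_e\min(M_e,L)]$, which is finite. Integrating over $(0,L)$ gives

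$$A-1\le\int_0^L\varphi_e(m)\,dm\le\tfrac12\overline\rho_e(A+1).$$

Since $\overline\rho_e<2$, letting $L\to\infty$ shows that $EM_e^2<\infty$. As $g_{\mathcal G}\le\sum_{\mathcal T}g_{\mathcal T}$, every $W(x)$ is finite.

The function $y_v^2/y_i$ is homogeneous of degree one. By (2),

$$E_x[Y_v^2/Y_i]=W(i)\qquad\text{for all }x,i.\tag{18}$$

For $x\in\mathcal H$ with $x\ne v$, let $I$ be the unit current from $x$ to $v$ in $\mathcal H$ for the resistances $\overline\rho_e$. Thomson's principle gives $R_{xv}(y)\le\sum_eI_e^2s_e/r_e$.

Moreover, $\int_0^\infty\varphi_{xv}(m)\,dm$ is the variance of $Y_v$ under $E_x$, namely $W(x)-1$. Let $W_*=\max_{i\in\mathcal H}W(i)$. Combining (17), (9) and (18),

$$W(x)-1=E_x[Y_v^2R_{xv}(Y)]\le\sum_{e=(i,j)\in\mathcal H}I_e^2\,\overline\rho_e\,\frac{W(i)+W(j)}2\le\overline{\mathcal R}^{\mathcal H}_{xv}W_*.$$

Since $W(v)=1$, maximizing over $x$ gives $W_*\le1/(1-\mathcal R_*)$. Finally, $4\epsilon^2\le W(o)-1\le\overline{\mathcal R}^{\mathcal H}_{ov}W_*$, which proves (11). ∎

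## Appendix E: Verification of Table I

*Hüsler–Reiss.* Let $t=\log(y_j/y_i)$, and let $\phi_\Gamma$ be the $\mathcal N(0,\Gamma)$ density. Then $r=\sqrt{y_iy_j}\,e^{-\Gamma/8}\phi_\Gamma(t)$ and $s=\int_{t-\Gamma/2}^{t+\Gamma/2}\phi_\Gamma$. Therefore

$$\sqrt{y_iy_j}\,\frac sr=\int_{-\Gamma/2}^{\Gamma/2}e^{\Gamma/8-x^2/(2\Gamma)}\cosh\frac{tx}{\Gamma}\,dx\in\big[\Gamma,\ \Gamma e^{\Gamma/8}\cosh(t/2)\big].$$

Since $\cosh(t/2)=(y_i+y_j)/(2\sqrt{y_iy_j})\ge1$, (9) follows.

For the other two families, symmetry and homogeneity let us take $(1/y_i,1/y_j)=(1,x)$ with $x\le1$. It then suffices to show $\underline\rho\le s/r\le\overline\rho/2$. Put $a=x^\theta$.

*Gumbel.* Here $\ell=(w_1^\theta+w_2^\theta)^{1/\theta}$, so

$$r=(\theta-1)x^{\theta-1}(1+a)^{1/\theta-2},\qquad s=(1+x^{\theta-1})(1+a)^{1/\theta-1}-1.$$

Using $1\le(1+a)^{1-1/\theta}\le1+(1-1/\theta)x^{\theta-1}$, we get

$$\theta^{-1}x^{\theta-1}(1+a)^{1/\theta-1}\le s\le x^{\theta-1}.$$

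Hence $1/[\theta(\theta-1)]\le s/r\le4/(\theta-1)$.

*Galambos.* Here $\ell=w_1+w_2-(w_1^{-\theta}+w_2^{-\theta})^{-1/\theta}$, so

$$r=(\theta+1)a(1+a)^{-2-1/\theta},\qquad s=1-(1+ax)(1+a)^{-1-1/\theta}.$$

We have $s\le(1+1/\theta)a$ and $s\ge1-(1+a)^{-1/\theta}\ge\theta^{-1}a(1+a)^{-1-1/\theta}$. Hence $1/[\theta(\theta+1)]\le s/r\le2^{2+1/\theta}/\theta$. ∎
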